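# Preflow Pushing in $O(nm+n^{1+\varepsilon}\log U)$ Time Without Dynamic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic maximum-flow algorithm of Goldberg and Tarjan may apply its push and relabel operations in any order. On a network with $n$ vertices and $m$ edges, everything except the nonsaturating pushes takes $O(nm)$ time. For each fixed $\varepsilon>0$ we give a deterministic ordering of the unmodified operations that makes $O(n^2+n^{1+\varepsilon}\log U)$ nonsaturating pushes when the capacities are integers at most $U$. With unit-cost arithmetic the algorithm runs in $O(nm+n^{1+\varepsilon}\log U)$ time, using only arrays and lists. The coefficient of $\log U$ is smaller than in excess scaling by nearly a factor of $n$. The running time is $O(nm)$ at every graph density, provided the capacities have at most $m/n^{\varepsilon}$ bits. For such capacities this answers the question of Goldberg and Tarjan whether their method can reach $O(nm)$ time without dynamic trees. If the capacities have at most $n^{1-\varepsilon}$ bits, there are $O(n^2)$ nonsaturating pushes, and in the worst case no ordering does better from the standard initial labeling.

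Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Excess scaling, maximum flow, nonsaturating pushes, selection rules

## 1. *Introduction*

The preflow method of Goldberg and Tarjan [6] computes a maximum flow by two local operations, push and relabel, and leaves their order open. Relabelings and saturating pushes cost $O(nm)$ time in every order. The number of nonsaturating pushes depends on the order, and most work on the method has aimed to reduce that number or to simulate many such pushes at once. Goldberg and Tarjan asked whether better treatment of these pushes could bring the total time down to $O(nm)$, perhaps without the dynamic trees of Sleator and Tarjan [12].

Table I lists the principal bounds for the method. Where $U$ appears, the capacities are integers at most $U$, and $U\ge2$. Arithmetic operations have unit cost throughout, and logarithms are binary unless another base is shown.

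TABLE I. MAXIMUM-FLOW ALGORITHMS BASED ON PUSHING AND RELABELING

| No. | Published | Authors | Running time | Dynamic trees |
|---|---|---|---|---|
| 1 | 1988 | Goldberg and Tarjan [6] | $O(n^3)$ | no |
| 2 | 1988 | Goldberg and Tarjan [6] | $O(nm\log(n^2/m))$ | yes |
| 3 | 1989 | Cheriyan and Maheshwari [4] | $O(n^2\sqrt m)$ | no |
| 4 | 1989 | Ahuja and Orlin [1] | $O(nm+n^2\log U)$ | no |
| 5 | 1989 | Ahuja, Orlin, and Tarjan [2] | $O(nm+n^2\sqrt{\log U})$ | no |
| 6 | 1989 | Ahuja, Orlin, and Tarjan [2] | $O(nm\log(\frac nm\sqrt{\log U}+2))$ | yes |
| 7 | 1994 | King, Rao, and Tarjan [7] | $O(nm\log_{m/(n\log n)}n)$ | yes |
| 8 | 2021 | Orlin and Gong [11] | $O(nm\log_kn+kn^2)$, $k$ a parameter | no |
| 9 | | This paper | $O(nm+n^{1+\varepsilon}\log U)$, $\varepsilon>0$ fixed | no |

Algorithms 1 and 3 are orderings of the original operations. The other earlier algorithms change the operations, for example by cutting a push short or by moving flow along a whole path. Algorithms 7 and 8 attain $O(nm)$ when $m\ge n^{1+\Omega(1)}$. None of the bounds 1–8 is $O(nm)$ when $m=O(n)$, even for $U=n$.

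Orlin [10] obtained $O(nm)$ time for arbitrary capacities by a different route, which solves a sequence of compacted networks. A preprint of Mehta [8] combines compaction with a modified push-relabel algorithm on sparse networks. Interior-point methods take $m^{1+o(1)}\log U$ time [3]. Our subject is the power of the preflow method itself, and we do not improve the best time bound for the maximum-flow problem.

We show that the choice of order alone yields $O(nm)$ time for all integer capacities up to $2^{m/n^{\varepsilon}}$. Our ordering makes $O(n^2+n^{1+\varepsilon}\log U)$ nonsaturating pushes. For example, on a sparse network with $n^{0.9}$-bit capacities it makes $O(n^2)$ pushes, whereas the bounds for algorithms 3, 4, and 5 are $O(n^{2.5})$, $O(n^{2.9})$, and $O(n^{2.45})$. The gain in time over algorithm 8, which handles all capacities, is at most logarithmic. A different parameter choice gives $(n^2+n\log U)n^{o(1)}$ nonsaturating pushes. We do not remove the dependence on $U$.

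The difficulty lies in deciding when to merge excesses. Merging saves pushes, since the merged excesses travel together. But a few relabelings can lift a merged excess to a place where it splits into many pieces, each of which must be pushed down separately. Excess scaling prevents this with one upper bound on all excesses, and it pays $O(n^2)$ pushes whenever the bound is halved. We let the bound depend on the label and make it small only in a nested family of moving windows of labels. Whenever a window has to be swept again, enough relabeling has occurred to pay for the sweep.

Several ingredients come from earlier work. Limiting excesses by a threshold is due to Ahuja and Orlin [1]. Working recursively on a vertex that obstructs a push comes from the stack scaling of [2], and combining sweeps with a measure of total excess comes from the wave scaling of [2]. Cheriyan and Mehlhorn [5] use a potential that depends on the number of vertices with each label. Condition (2) below is a discrete, one-sided form of Muckenhoupt's $A_1$ condition [9].

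Section 2 reviews the generic algorithm and gives a lower bound. Section 3 shows how prices on the labels can govern the choice of operations. Section 4 gives the recursive procedure that sets the prices. Section 5 proves termination and counts pushes. Section 6 treats the implementation, and Section 7 discusses what remains open.

## 2. *The Generic Algorithm*

The network has $n$ vertices, $m\ge n-1$ edges, a source $s$, and a sink $t$. We call the other vertices *inner*. The algorithm maintains a preflow $f$, with residual capacities $r_f(v,w)$ and a nonnegative *excess* $e(v)$ at each inner vertex. An inner vertex is *active* if its excess is positive. The *total excess* is the sum of the excesses of the inner vertices.

The algorithm also maintains integer labels with $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ whenever $r_f(v,w)>0$. An edge $(v,w)$ is *admissible* if $r_f(v,w)>0$ and $d(v)=d(w)+1$. Initially the edges leaving $s$ are saturated and all inner labels are zero. The two *basic operations* apply to an active vertex $v$.

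- A *push* on an admissible edge $(v,w)$ sends $\min\{e(v),r_f(v,w)\}$ units from $v$ to $w$. It is *saturating* if it makes $r_f(v,w)$ zero, and *nonsaturating* otherwise.
- A *relabeling*, allowed when no admissible edge leaves $v$, sets $d(v)$ to $\min\{d(w)+1: r_f(v,w)>0\}$.

We use the following facts from [6, Sections 2–4].

**THEOREM 2.1.** *For every order of the basic operations, the following hold.*

(a) *A relabeling increases a label, and no label exceeds $2n-1$. Thus the total increase $D$ of all labels is less than $2n^2$.*

(b) *There are at most $2nm$ saturating pushes and finitely many operations. When no vertex is active, $f$ is a maximum flow.*

(c) *With a current-edge pointer at each vertex, one can find an admissible edge leaving a given active vertex, or relabel the vertex if there is none, in $O(1)$ time per request plus $O(nm)$ time overall. The edge found stays the same as long as it remains admissible.*

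The next lemma shows what the best possible count is.

**LEMMA 2.2.** *For each $n\ge6$ there is an $n$-vertex network with integer capacities at most $3$ on which every order makes at least $n^2/4$ nonsaturating pushes, starting from the initial labeling above.*

PROOF. Take the path $s,v_1,\dots,v_{n-2},t$. The first edge has capacity 2, the last has capacity 1, and the others have capacity 3. The first operations are forced. They move two units to $v_{n-2}$, raise all inner labels to 1, and send one unit to $t$.

After this a single unit moves along the path, and each edge between inner vertices carries flow 1 or 2. Hence every push is nonsaturating, adjacent inner labels differ by at most 1, and a relabeling raises a label by at most 2. Each relabeling is followed by a push. The unit enters $s$ only when $d(v_1)=n+1$, and then $d(v_i)\ge n+2-i$ for all $i$. The labels have therefore increased by at least a further $3+4+\dots+n\ge n^2/2$. □

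## 3. *Prices*

A *level* is an integer, and vertex $v$ lies on level $d(v)$. For a set $X$ of levels, let $e(X)$ be the total excess of the inner vertices on those levels. Let $\operatorname{vol}(X)$ be the number of these vertices plus $|X|$.

The choice of operations is governed by a *ceiling* $z$ and by *prices* $P(h)\ge0$, finitely many of which are nonzero. Both may change between operations. In this section we assume that, for fixed numbers $S\ge1$ and $b\ge2$, they always satisfy

$$P(h-1)\le P(h)\qquad\text{for } h<z, \tag{1}$$

$$P(h+1)+\dots+P(h+k)\le S\,k\,P(h)\qquad\text{for } 0\le h<z,\ k\ge1. \tag{2}$$

We put $R=bS$.

An inner vertex $v$ is *heavy* if $e(v)P(d(v))\ge1$, and *light* otherwise. A push of $\delta$ units from $v$ to $w$ is *large* if $\delta P(d(v))\ge1$, and *small* otherwise. The push is *permitted* if $w\in\{s,t\}$, or if $e(w)=0$, or if the push is small and $w$ is light.

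All basic operations are performed through the procedure *Drain* of Figure 1. When a push is not permitted, its target is active, and we work on the target first.

```
Step(v).
Applicability: v is active and lies below the ceiling.
Action: loop
          if no admissible edge leaves v then relabel v and return;
          let (v, w) be the current admissible edge of v;
          if the push on (v, w) is permitted then perform it and return;
          Step(w);
        end.

Drain.
Action: while some heavy vertex v lies below the ceiling do Step(v).
```

FIG. 1. Selecting operations at given prices.

Each recursive invocation of *Step* is one level lower than its caller, and each invocation ends with a basic operation. By Theorem 2.1, both procedures terminate.

**LEMMA 3.1.** *If $L$ pushes are large, then at most $2L$ pushes are nonsaturating.*

PROOF. Consider a small nonsaturating push from $w$. It moves all of $e(w)$, so $w$ is light. The invocations made by *Step*$(w)$ operate at vertices on lower levels, so they change neither $e(w)$ nor $d(w)$. Hence $w$ was light when *Step*$(w)$ began.

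The caller was therefore some *Step*$(v)$ whose push to $w$ was large. When control returns to it, $e(w)=0$, the edge $(v,w)$ is still admissible, and $e(v)$ and $r_f(v,w)$ are unchanged. That large push is the next operation. □

To count large pushes, and later to charge wasted work to relabelings, we measure the vertical movement of excess. For a period of time and a level $h$, the *ascent* $A(h)$ is the excess carried by relabelings from levels below $h$ to levels at least $h$, minus the flow pushed from level $h$ to level $h-1$.

A *meter* consists of an interval $X$ of levels, a *rate* $p>0$, and a period during which it runs. Its *reading* is $p\sum_{h\in X}A(h)$, which may be negative. Meters appear only in the analysis, so we may choose them with hindsight.

A meter is *calm* if, when it starts, $X$ lies below the ceiling and every inner vertex $v$ with $d(v)\le\max X$ has $e(v)P(d(v))\le b$. The *surcharge* of a calm meter is zero. The surcharge of any other meter is $p|X|$ times the total excess when it starts.

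**LEMMA 3.2.** *Given a finite family of meters, let $\sigma(h)$ be the total rate of the running meters whose intervals contain $h$. Suppose that $\sigma\le P$ at all times. Let $L_\sigma$ count the pushes whose amount $\delta$ and starting level $h$ satisfy $\delta\sigma(h)\ge1$. Then*

$$L_\sigma+(\text{sum of the readings})\le RD+(\text{sum of the surcharges}).$$

PROOF. For $y\ge0$ define

$$\psi(y,h)=\max_{k\ge0}\ \sum_{i=1}^{k}\bigl(y\,\sigma(h+i)-R\bigr).$$

This is the most that an excess $y$ on level $h$ could add to the readings by climbing, after paying $R$ per level. We use three properties.

(i) The function $\psi(\cdot,h)$ is nonnegative and convex, and it vanishes at 0. Hence $\psi(y-\delta,h)+\psi(\delta,h)\le\psi(y,h)$ for $0\le\delta\le y$.

(ii) $\psi(y,h-1)=\max\{0,\ y\sigma(h)-R+\psi(y,h)\}$.

(iii) If $0\le h<z$ and $yP(h)\le b$, then $\psi(y,h)=0$. This follows from (2) and $\sigma\le P$.

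Let $\Phi$ be the sum of the readings so far plus the sum of $\psi(e(v),d(v))$ over the inner vertices. Initially $\Phi=0$, and at the end $\Phi$ is at least the sum of the readings. We examine each event that can change $\Phi$.

Stopping a meter does not increase $\Phi$. Starting one increases $\Phi$ by at most $p|X|$ times the total excess. Starting a calm meter does not increase $\Phi$ at all: vertices on levels at most $\max X$ have $\psi=0$ afterward by (iii), and the others are unaffected.

Relabeling $v$ from $h$ to $h'$ adds $e(v)(\sigma(h+1)+\dots+\sigma(h'))$ to the readings. By repeated use of (ii),

$$\psi(e(v),h)\ge\sum_{i=h+1}^{h'}\bigl(e(v)\sigma(i)-R\bigr)+\psi(e(v),h').$$

So $\Phi$ increases by at most $R(h'-h)$.

A push of $\delta$ units from $v$ on level $h$ to $w$ lowers the readings by $\delta\sigma(h)$. By (i), it lowers the term of $v$ by at least $\psi(\delta,h)$. Since the push is permitted, one of the following cases applies.

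- The vertex $w$ is $s$ or $t$. It has no term.
- The push is small and $w$ is light. By (1), afterward $e(w)P(h-1)<2$, so the term of $w$ is zero by (iii).
- The vertex $w$ had no excess. Its new term is $\psi(\delta,h-1)$, which is given by (ii).

In each case $\Phi$ falls by at least $\min\{\delta\sigma(h),R\}$. Summing over all events gives the lemma. □

## 4. *Setting the Prices*

Let $b\ge1024$ be a power of two, and put

$$\rho=\log b+8,\qquad \lambda=22\rho,\qquad S=4\rho b.$$

Then $2\lambda\le b$, and in particular $8\rho\le b$.

The prices are set by the recursive procedure *Clear* of Figure 2. A call *Clear*$(j,x,z,M,N)$ has an *order* $j\ge0$ and a *unit* $u=b^j$, with $2u<z-x\le6\rho u$. It has three nested intervals of levels,

$$W=[x,z),\qquad W'=[x+u,z),\qquad C=[x+2u,z).$$

We call $W$ the *window* and $C$ the *core*. The call starts with at most $M$ excess in its window and tries to leave at most $M/2$ in its core. Its *budget* and *rate* are

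$$T=4\lambda^jN,\qquad p=\frac{T}{Mu}.$$

The price $P(h)$ is the sum of the rates of the calls in progress whose windows contain $h$. The ceiling is the parameter $z$ of the innermost call.

```
Clear(j, x, z, M, N).
Applicability: e(W) ≤ M and vol(W) ≤ N.
Action: add p to P(h) for each h in W;
        loop
          Drain;
          if e(C) ≤ M/2 then leave the loop with success;
          if e(W') > 2M or vol(W') > 2N then leave the loop with failure;
          Sweep;
        end;
        subtract p from P(h) for each h in W.
```

FIG. 2. Halving the excess in a window.

A call of order 0 never reaches *Sweep*. Indeed, after *Drain* each inner vertex in its window has excess less than $1/p=M/(4N)$, so $\operatorname{vol}(W')\le2N$ implies $e(C)\le M/2$.

For $j\ge1$, put $g=2\rho u/b$ and $q=\lceil |C|/g\rceil+1$. Define *blocks* of $g$ levels, numbered from the top, by

$$B_0=\emptyset,\qquad B_i=[\,z-ig,\ z-(i-1)g\,)\quad(1\le i\le q+2).$$

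The blocks $B_1,\dots,B_{q-1}$ cover $C$. Since $4g\le u$, all the blocks lie in $W'$, and $q\le3b$. For $1\le i\le q$ write $[x_i,z_i)=B_{i-1}\cup B_i\cup B_{i+1}$.

The procedure *Sweep* of Figure 3 moves down through *positions* $1,\dots,q$. At each position it makes a series of calls, its *children*. Each of them halves the excess that its predecessor left in the core. The lower end of the window recedes as the series goes on, so that excess already moved out is not charged a higher price.

```
Sweep.
Action: for i = 1 to q do
          N_i ← vol(B_{i-1} ∪ B_i ∪ B_{i+1} ∪ B_{i+2}) + N/b;
        for i = 1 to q do                          ⟨⟨position i⟩⟩
          for k = 0, 1, 2, ... while 2^k N_i < 176 N do begin
            let Γ be the call Clear(j − 1, x_i + 2ku/b, z_i, 4M/2^k, N_i);
            if Γ is not applicable then abandon the sweep;
            perform Γ;
            if Γ failed then abandon the sweep;
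          end.
```

FIG. 3. One sweep of a call of order $j\ge1$.

The whole algorithm is a sequence of *stages*, repeated while some vertex is active. Let $u_*=b^{j_*}$ be the least power of $b$ that is at least $n$. Each stage is a *root call*

$$\textit{Clear}(j_*,\,-2u_*,\,2n,\,M,\,5u_*).$$

In the first stage $M$ is the least power of two that is at least the total excess, and $M$ is halved after each stage. The core of a root call contains every vertex, its window has volume at most $5u_*$, and the total excess never increases. So a root call is applicable and cannot fail. When it ends, the total excess is at most $M/2$.

**LEMMA 4.1.** *Consider a sweep of a call with parameters $M,N$ and budget $T$. Put $\theta_i=MN_i/(44N)$.*

(a) *Each position has between $1$ and $\rho$ values of $k$. Each child at position $i$ has a window of legal length inside $W'$, and its core contains $B_{i-1}\cup B_i$. For $k\ge1$ its window is the core of the preceding child.*

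(b) *Each child has budget at least $T/(\lambda b)$, and the budgets of the children total at most $T/2$.*

(c) *A child with budget $\hat T$ and excess bound $\hat M$ has $\hat T/\hat M\le T/(2M)$. Thus its rate is at most $bp/2$.*

(d) *When position $i$ is completed, $e(B_{i-1}\cup B_i)\le\theta_i$. Also $\sum_i\theta_i\le M/4$.*

PROOF. The sweep starts with $\operatorname{vol}(W')\le2N$, and each block contributes to at most four of the $N_i$. Hence

$$N/b\le N_i\le3N,\qquad \sum_iN_i\le8N+qN/b\le11N.$$

The loop condition holds for $k=0$, and it implies $2^k<176b$, so $k\le\rho-1$. The unit of a child is $u/b$. Its window has at most $3g=6\rho u/b$ levels, and its core begins at $x_i+2(k+1)u/b\le x_i+g$. This proves (a).

A child at position $i$ has budget $\hat T=TN_i/(\lambda N)$. This is at least $T/(\lambda b)$, and the total is at most $11\rho T/\lambda=T/2$. This proves (b).

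The loop condition says that $\hat M=4M/2^k>\theta_i$. Hence $\hat T/\hat M<44T/(\lambda M)\le T/(2M)$, which proves (c).

At a completed position the last child succeeds and has $\hat M/2\le\theta_i$. Together with (a) and the bound on $\sum_iN_i$, this gives (d). □

**LEMMA 4.2.** *Conditions* (1) *and* (2) *always hold. When a call ends, no heavy vertex lies below its parameter $z$. If a call is not a root, a meter within its window that starts just after its rate is added is calm.*

PROOF. The windows of the calls in progress are nested intervals, and each contains the level just below the ceiling. This gives (1).

For (2), let $h\ge0$ lie below the ceiling, and let $I$ be the innermost call in progress whose window contains $h$. We use subscripts to name the call to which a quantity belongs. If $I$ has no child in progress, no price exceeds $P(h)$. Otherwise let $J$ be that child. Then $h$ lies below $W_J$, and $p_J\le(b/2)P(h)$ by Lemma 4.1(c).

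The windows of the calls $H$ in progress inside $J$ lie in $W'_J$, more than $u_J$ levels above $h$. By Lemma 4.1(c) again,

$$\sum_Hp_H|W_H|\le6\rho\sum_H\frac{T_H}{M_H}\le6\rho\,\frac{T_J}{M_J}=6\rho\,p_Ju_J.$$

These calls contribute to the left side of (2) only if $k>u_J$. That side is therefore at most

$$kP(h)+kp_J+6\rho k\,p_J\le4\rho b\,kP(h).$$

A call ends directly after a *Drain*, and removing its rate makes no vertex heavy. This proves the second assertion.

A child starts directly after a *Drain* of its parent, or directly after the end of a sibling whose parameter $z$ is no smaller. So all inner vertices below its ceiling are light before its rate is added. By Lemma 4.1(c), adding the rate multiplies each price by at most $1+b/2\le b$. This proves the third assertion. □

**LEMMA 4.3.** *For any period within a call with parameter $z$, and any level $h<z$, the increase of $e([h,z))$ is at most $A(h)$.*

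PROOF. During the call no operation is applied to a vertex on level $z$ or above. So excess enters $[h,z)$ only through relabelings from below $h$, and $A(h)$ counts all of these. Every push that $A(h)$ counts negatively removes its amount from $[h,z)$. □

## 5. *Termination and the Number of Pushes*

Call a sweep *repeated* if the same call later starts another sweep. If no sweep were repeated, Lemma 4.1(b) would bound the sum of all budgets by twice the sum of the root budgets. We show that relabelings pay for the repetitions.

**LEMMA 5.1.** *If a call of order $j$, rate $p$, and budget $T$ fails, then one of the following holds.*

(a) *A calm meter of rate $p$ within its window, running during the call, reads at least $T$.*

(b) *The labels increase by at least $(b/\lambda)^jT/4$ in total during the call.*

PROOF. Suppose that the call ends with $e(W')>2M$. For each of the $u$ levels $h\in W\setminus W'$, the quantity $e([h,z))$ has grown from at most $M$ to more than $2M$. By Lemma 4.3, a meter of rate $p$ on these levels, running throughout the call, reads at least $puM=T$. The call is not a root, so the meter is calm by Lemma 4.2.

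Otherwise the call ends with $\operatorname{vol}(W')>2N$. Then more than $N$ of the vertices now in $W'$ were outside $W$ at the start. Labels never decrease, so each of them was below $W$ and has risen by more than $u$. Finally, $Nu=(b/\lambda)^jT/4$. □

**LEMMA 5.2.** *If a sweep of a call of order $j$, rate $p$, and budget $T$ is repeated, then one of the following holds.*

(a) *A child of the sweep failed.*

(b) *There are calm meters of rate $p$ within the window whose readings total at least $T/b$. Their periods are disjoint and lie within the sweep and the Drain that follows it.*

(c) *The labels increase by at least $(b/\lambda)^jT/b^2$ in total during the sweep.*

PROOF. Assume that no child failed. We shall use

$$\frac{pgM}{4}=\frac{\rho T}{2b}\ge\frac Tb. \tag{3}$$

*Case 1. The sweep is abandoned at position $i$ because the child's window has volume more than $N_i$.* That window lies in $B_{i-1}\cup B_i\cup B_{i+1}$. By the definition of $N_i$, more than $N/b$ of its vertices were outside $B_{i-1}\cup\dots\cup B_{i+2}$ when the sweep began. Each has crossed $B_{i+2}$ from below. The labels have thus increased by at least

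$$gN/b=2\rho b^{j-2}N\ge(b/\lambda)^jT/b^2.$$

So (c) holds.

*Case 2. The sweep is abandoned because the child's window holds too much excess.* By Lemma 4.1(a), the success of the preceding child rules this out when $k\ge1$. Hence $k=0$, and the child's window holds more than $4M$.

The block $B_{q+2}$ lies in $W'$, below the windows of all children. For each $h\in B_{q+2}$, the quantity $e([h,z))$ has grown during the sweep from at most $2M$ to more than $4M$. By Lemma 4.3, a meter of rate $p$ on $B_{q+2}$, running throughout the sweep, reads at least $2pgM$. It is calm because it starts after a *Drain*. By (3), alternative (b) holds.

*Case 3. The sweep is completed.* Since it is repeated, $e(C)>M/2$ after the following *Drain*. Regard that *Drain* as position $q+1$. For $2\le i\le q+1$, run a meter of rate $p$ on $B_{i-1}$ during position $i$. Let $a_i$ be the average of $A(h)$ over $h\in B_{i-1}$ for this period, so that the meter reads $pga_i$. The meter starts when a child with parameter $z_{i-1}$ ends, and $B_{i-1}$ lies below $z_{i-1}$. It is therefore calm by Lemma 4.2.

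For $i\le q$, let $Q_i$ be the value of $e(B_1\cup\dots\cup B_i)$ at the end of position $i$. By Lemma 4.1(d), $Q_1\le\theta_1$. Now let $2\le i\le q+1$ and $h\in B_{i-1}$. At the start of position $i$ we have $e([h,z))\le Q_{i-1}$. By Lemma 4.3, at its end

$$e([h,z))\le Q_{i-1}+A(h). \tag{4}$$

For $i\le q$, the sets $[h,z)$ and $B_{i-1}\cup B_i$ together cover the first $i$ blocks. Averaging (4) over $h$ and applying Lemma 4.1(d) gives

$$Q_i\le Q_{i-1}+a_i+\theta_i.$$

For $i=q+1$ we have $C\subseteq[h,z)$, so the final value of $e(C)$ is at most $Q_q+a_{q+1}$. Adding these inequalities yields $M/2<M/4+\sum_ia_i$. The readings total more than $pgM/4$, and (b) follows from (3). □

A positive reading requires a relabeling. By Lemmas 5.1 and 5.2, each repeated sweep therefore has a relabeling in it or in the following *Drain*. There are finitely many relabelings, so every call terminates, by induction on its order.

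For the rest of this section, consider the first $K$ stages. Let $\Sigma$ be the sum of the budgets of all calls and $\Sigma_0$ the sum for the root calls. Let $\Sigma_1$ be the sum, over all repeated sweeps, of the budget of the call making the sweep.

**LEMMA 5.3.** $\Sigma_1\le3\lambda bRD$ *and* $\Sigma\le2\Sigma_0+\Sigma_1$.

PROOF. We first bound the total budget of the failed calls. Take all the meters supplied by Lemma 5.1(a). At any time, each call in progress has at most one of them running, at its own rate and within its own window. Prices are sums of rates, so $\sigma\le P$. By Lemma 3.2, the budgets of these calls total at most $RD$.

Calls of the same order are disjoint in time. The budgets of the failed calls covered by Lemma 5.1(b) therefore total at most $4D\sum_{j\ge0}(\lambda/b)^j\le8D$.

Now classify the repeated sweeps by Lemma 5.2.

- Each sweep of type (a) has its own failed child. By Lemma 4.1(b), these sweeps contribute at most $\lambda b(R+8)D$ to $\Sigma_1$.
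- The meters of the sweeps of type (b) again satisfy $\sigma\le P$. By Lemma 3.2, these sweeps contribute at most $bRD$.
- Sweeps of calls of the same order are disjoint in time. So those of type (c) contribute at most $b^2D\sum_{j\ge0}(\lambda/b)^j\le2b^2D$.

The three contributions total at most $3\lambda bRD$.

Every call other than a root is a child of a sweep, and each call has at most one sweep that is not repeated. Lemma 4.1(b) gives $\Sigma\le\Sigma_0+(\Sigma+\Sigma_1)/2$, which is the second inequality. □

**THEOREM 5.4.** *Let $\gamma=\log_b\lambda$. For arbitrary real capacities, both $\Sigma+\Sigma_1$ and the number of nonsaturating pushes in the first $K$ stages are*

$$O\bigl(\rho^3b^3n^2+\rho^2b\,n^{1+\gamma}K\bigr), \tag{5}$$

*with an absolute implied constant.*

PROOF. Give every call a meter at its own rate on its whole window, running throughout the call. Then $\sigma=P$ at every basic operation, so $L_\sigma$ is the number $L$ of large pushes.

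For $h\in W$, the quantity $e([h,z))$ is at most $M$ when the call starts and nonnegative when it ends. By Lemma 4.3, $A(h)\ge-M$. The meter thus reads at least $-p|W|M\ge-6\rho T$. By Lemma 4.2 only the meter of a root call can have a surcharge, and that is at most $p|W|M\le6\rho T$. Lemma 3.2 gives

$$L\le RD+12\rho\Sigma.$$

Since $u_*<bn$, we have $\lambda^{j_*}=u_*^{\gamma}\le\lambda n^{\gamma}$. The budget of a root call is therefore $20\lambda^{j_*}u_*\le20\lambda b\,n^{1+\gamma}$. The bound (5) now follows from Lemmas 3.1 and 5.3, using $\lambda=22\rho$, $R=4\rho b^2$, and $D<2n^2$. □

## 6. *Implementation*

It remains to show that choosing the operations costs no more than our bound on performing them.

**THEOREM 6.1.** *The first $K$ stages can be carried out in $O(nm)$ time plus the bound* (5), *using $O(m+bn)$ numbers and pointers, stored in arrays and lists.*

PROOF. For each of the $O(bn)$ levels in the root window we store its price, its total excess, the number of its inner vertices, and a doubly linked list of them. A basic operation updates this information in $O(1)$ time.

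Each iteration of the loop in *Step* ends an invocation or starts one, and each invocation performs one basic operation itself. By Theorem 2.1, the time spent in *Step* is $O(nm)$ plus $O(1)$ per nonsaturating push.

To find heavy vertices, we *flag* each inner vertex whose excess or label changes. When a call begins, we also flag every inner vertex in its window, which takes $O(\operatorname{vol}(W))=O(N)$ time. A vertex can become heavy only through one of these events. Between executions of *Drain*, the flagged vertices are kept in one doubly linked list per level.

When a call begins a *Drain*, all heavy vertices below its ceiling lie in its window. For a root call this is trivial. For the first *Drain* of any other call, the vertices below the ceiling were light before the call, as shown in Lemma 4.2, and prices rose only in $W$. For a later *Drain*, either the preceding sweep performed no child and changed nothing, or its last child left no heavy vertex below $W$.

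*Drain* therefore begins by concatenating the flag lists of the levels of $W$ into a work list, in $O(|W|)$ time. It repeatedly removes and unflags a vertex of the work list, and calls *Step* if the vertex is heavy. A vertex flagged during this process is moved to the work list if it lies below the ceiling, and to the list of its level otherwise. Thus the work list always contains every heavy vertex below the ceiling whenever a vertex is to be selected. The cost is $O(1)$ per flagging.

Changing the prices, evaluating the tests in *Clear*, and computing the $N_i$ each take $O(|W|)$ time. Testing the applicability of the children of one sweep takes $O(\rho|W|)$ time. We have $|W|\le N\le T$, and $\rho N\le T$ if $j\ge1$. So the remaining overhead is $O(T)$ per call and $O(T)$ per repeated sweep. It totals $O(\Sigma+\Sigma_1)$, and Theorem 5.4 completes the proof. □

**THEOREM 6.2.** *Let the capacities be integers at most $U$.*

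(a) *For every fixed $\varepsilon>0$, there is a constant $b$ for which the algorithm finds a maximum flow with $O(n^2+n^{1+\varepsilon}\log U)$ nonsaturating pushes, in $O(nm+n^{1+\varepsilon}\log U)$ time and $O(m)$ space.*

(b) *For a suitable $b$ depending on $n$, the number of nonsaturating pushes is at most $(n^2+n\log U)\,2^{O(\sqrt{\log n\log\log n})}$, and the running time is $O(nm)$ plus a bound of the same form.*

PROOF. The first stage has $M<2nU$, and the total excess is always an integer. So no vertex is active after $K=\lceil\log(2nU)\rceil$ stages. By Theorem 2.1, the preflow is then a maximum flow.

The exponent $\gamma=\log(22(\log b+8))/\log b$ tends to zero as $b$ grows. For (a), choose $b$ so that $\gamma\le\min\{\varepsilon,1/2\}$. Then $n^{1+\gamma}\log n=O(n^2)$, and Theorems 5.4 and 6.1 give the stated bounds.

For (b), take $\log b=\max\{10,\lceil\sqrt{\log n\log\log n}\,\rceil\}$. Then both $b$ and $n^{\gamma}=\lambda^{\log n/\log b}$ are $2^{O(\sqrt{\log n\log\log n})}$. □

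Since $b$ and every parameter $M$ are powers of two, the algorithm divides only by powers of two. In both parts of Theorem 6.2, every number it computes is a dyadic rational with $O(\log(nU))$ bits.

## 7. *Remarks*

By Lemma 2.2, the term $n^2$ in our count of nonsaturating pushes cannot be improved from the standard initial labeling. We do not know whether the second term is necessary. In particular, we have not shown that the generic algorithm can be ordered to run in $O(nm)$ time for arbitrary real capacities.

For real capacities our results give rapid convergence. With $b$ as in Theorem 6.2(a), the first $K$ stages take $O(nm+n^{1+\varepsilon}K)$ time and reduce the total excess to at most $2^{1-K}$ times its initial value. The residual graph never contains a path from $s$ to $t$ [6, Lemma 3.3], so some cut is saturated. The flow into $t$ therefore falls short of the maximum by at most the total excess.

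A second question is whether the factor $n^{\varepsilon}$ can be replaced by a power of $\log n$ while the first term remains $O(n^2)$. The factor arises because budgets grow by $\lambda=\Theta(\log b)$ at each of the $\log_bn$ orders of the recursion.

The constants in our analysis are large, and we make no claim about practical performance. Lemmas 3.1 and 3.2 hold for any prices that satisfy (1) and (2), so they also apply to simpler ways of letting the excess threshold vary with the label.
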